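# How Large Must a Region Be? The Critical Size for Region Optimized Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A physics-informed neural network (PINN) can satisfy a partial differential equation (PDE) at every collocation point and still be far from the solution. Region optimization replaces each of the $N$ points by a cube of side $r$. This paper determines how large the cubes must be to exclude such spurious solutions. We attach to a PDE an exponent $\kappa$, read off from its derivatives. It equals $1$ for first-order equations, $3/2$ for the heat equation in one space dimension, and $2$ for the Poisson and wave equations. For bounded ReLU-power networks with $W$ arbitrary real weights, and cubes of small total volume, the largest solution error compatible with a negligible region loss is
$$\min\{1,\;W/(Nr^{\kappa})\}$$
up to factors $N^{o(1)}$. We prove this two-sided law for well-posed periodic elliptic and parabolic equations with constant coefficients, of any order and in any dimension. The upper bound holds for random points, and the lower bound for every placement of the points. In weak form, the upper bound extends to nonlinear equations in divergence form. Thus regions of vanishing total volume can certify a solution on the whole domain with no control of weights or derivatives, which no finite set of points can do.

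## 1 Introduction

PINNs represent the solution of a PDE by a neural network and penalize its residual at finitely many collocation points [20]. This penalty cannot certify the result. A network can switch from the true solution to a wrong one inside a thin layer that contains no collocation point, however many points there are [7, 21]. Recent work traces well-known PINN failures to this kind of overfitting [1, 21]. Convergence theorems rule it out by restricting the weights or derivatives of the network [6, 7, 17].

Wu et al. [22] proposed a different remedy, *region optimization*, which averages the loss over a cube of side $r$ at each point. On a unit domain of dimension $d$, their analysis improves a convex stability bound by the factor $1-r^d$. It also shows that gradient noise favors small regions. However, that bound concerns loss values rather than the distance to the solution, and its gain is negligible unless a single region is comparable to the whole domain. The basic question behind the method therefore remains: *can regions of negligible total volume force a network to solve the PDE everywhere, and how small can they be?*

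This paper shows that they can, and that the critical size is
$$r_\ast=(W/N)^{1/\kappa}.$$
The explanation lies in removable singularities. A bounded function that violates a PDE only on a very small set is almost a weak solution. To have an effect of order one, the violation needs a set whose $r$-neighborhood has volume about $r^\kappa$. A network with $W$ weights can steer a set of volume about $W/N$ between $N$ random points, and no more. Comparing the two volumes gives $r_\ast$. We make three contributions.

- We bound the weak residual by the region loss and a term of order $1/(Nr^\kappa)$, uniformly over all weights, for nonlinear PDEs in divergence form (Theorem 3.3).
- For elliptic and parabolic equations we obtain an $L^1$ error bound and prove that it is optimal in $N$, $r$ and $W$ simultaneously, up to $N^{o(1)}$ (Theorem 3.6).
- For convection and waves we locate the transition for networks of fixed size at $Nr^\kappa\asymp\log N$, up to constant factors (Section 4).

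## 2 Preliminaries

Let $\Omega=[0,1]^d$, where time counts as a coordinate. We consider equations of order $m\ge1$ of the form
$$\mathcal F(u)=\sum_{k=1}^{k_*}P_k(\partial)\big[a_k(x,u)\big]-f=0. \tag{1}$$
Here the $P_k$ are real polynomials of degree at most $m$, and $a_k\in C^m$. We fix a solution $u_\ast\in C^m(\Omega)$ and a model class $\mathcal U\subset C^m(\Omega)$. We normalize so that $|u_\ast|\le1$ and $|u|\le1$ for all $u\in\mathcal U$.

Given points $x_1,\dots,x_N$ and $0<r\le\frac12$, the regions and the residual part of the region loss are
$$\Omega_i=x_i+[0,r]^d \pmod 1,\qquad \mathcal L_r(u)=\frac1N\sum_{i=1}^N\frac1{r^d}\int_{\Omega_i}|\mathcal F(u)|^2 . \tag{2}$$
Regions wrap around the torus $\mathbb T^d$, as in the analysis of [22]. Point optimization is the limit $r=0$.

A *network* is a feedforward computation on a directed acyclic graph with a linear output unit. Its activation is either $\mathrm{ReLU}^\ell(s)=\max(s,0)^\ell$, for a fixed integer $\ell>m$, or $\tanh$. A periodic coordinate $s$ enters as $(\cos2\pi s,\sin2\pi s)$, and other coordinates enter directly. We write $\mathcal U(W,D)$ for all networks with $|u|\le1$, at most $W\ge2$ weights and biases, and depth at most $D$. The weights are arbitrary real numbers.

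Constants $c,C>0$ may depend on the equation, the activation and fixed exponents. They never depend on $N$, $r$, $W$, $D$ or the weights.

Earlier theory follows two directions. Appendix D credits the tools we use.

**Spurious solutions.** Doumèche, Biau and Boyer [7] construct inconsistent minimizing sequences of tanh networks for arbitrary collocation points. Wang et al. [21] show that a solution can collapse to zero between collocation times without raising the point loss. Both constructions use a layer along a hypersurface, which regions of positive size can detect. We must determine what a network can still hide once such layers are visible.

**Regularity control.** Positive results for point losses use bounded weights [6], ridge penalties [7], quadrature constants that depend on derivatives of the network [17], compactness [18], or a stable subclass of networks [16]. We assume only that the output is bounded. The derivatives of our models, and their residuals outside the regions, can be arbitrarily large.

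## 3 Method

We first define the exponent and prove a general upper bound. We then convert it into a solution error and show that it is sharp.

### 3.1 Generalization Bound

Write $P^{(\alpha)}$ for the $\alpha$-th derivative of a polynomial $P$.

**Definition 3.1 (Critical exponent).** Let $\mathcal A$ be the set of multi-indices $\alpha$ such that $P_k^{(\alpha)}\ne0$ for some $k$. Then
$$\kappa=\max_{\alpha\in\operatorname{conv}\mathcal A}\ \sum_{j=1}^d\min\{\alpha_j,1\}. \tag{3}$$

The set $\operatorname{conv}\mathcal A$ is the Newton polytope of the equation, and $1\le\kappa\le\min\{m,d\}$.

| Equation | $\kappa$ |
|---|---|
| Convection, reaction, any first-order equation | $1$ |
| Heat or viscous Burgers, one space dimension | $3/2$ |
| $\partial_t\pm\partial_y^m$, one space dimension | $2-1/m$ |
| Wave; Poisson or heat in two or more space dimensions | $2$ |
| Elliptic of order $m$ | $\min\{m,d\}$ |

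For a test function $\varphi$, define the *weak residual*
$$\rho_u(\varphi)=\sum_k\int_\Omega\big(a_k(x,u)-a_k(x,u_\ast)\big)\,P_k(-\partial)\varphi .$$

**Assumption 3.2 (Weak form).** There are a possibly empty union $\Gamma$ of faces of $\Omega$, a linear space $\mathcal T$ of test functions, and a linear map $B:\mathcal T\to L^2(\Gamma)$ such that
$$\rho_u(\varphi)=\int_\Omega\mathcal F(u)\varphi+\int_\Gamma(u-u_\ast)B\varphi\qquad(u\in\mathcal U,\ \varphi\in\mathcal T). \tag{4}$$
For $\chi\in C^\infty(\mathbb T^d)$ and $\varphi\in\mathcal T$, we have $\chi\varphi\in\mathcal T$ and $B(\chi\varphi)=\chi B\varphi$. The following norm is finite on $\mathcal T$ for $p=2$:
$$\|\varphi\|_{(p)}=\sum_k\sum_{\alpha\in\mathcal A}\|P_k^{(\alpha)}(-\partial)\varphi\|_{L^p(\Omega)}+\|B\varphi\|_{L^2(\Gamma)} .$$

Identity (4) is integration by parts. For periodic problems, $\Gamma$ is empty. For a spatially periodic equation $\partial_tu+(\text{spatial terms})=0$, take $\varphi(1,\cdot)=0$ and $B\varphi=\varphi(0,\cdot)$. For the Dirichlet problem for $-\Delta$, take $\varphi|_{\partial\Omega}=0$ and let $B\varphi$ be the inward normal derivative.

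Let $\operatorname{dist}(u,u')=\|u-u'\|_{L^2(\Omega)}+\|u-u'\|_{L^2(\Gamma)}$. Let $e^H$ be the size of a smallest $(r^{m+d}/N)$-net $\mathcal U_0\subset\mathcal U$ in this distance. The entropy $H$ involves function values only.

**Theorem 3.3 (Region optimization controls the weak residual).** *Under Assumption 3.2, let the points be independent and uniform on $\Omega$. For $0<\delta<1$, put $\bar H=H+\log\frac1{r\delta}$. With probability at least $1-\delta$, simultaneously for all $u\in\mathcal U$, $\varphi\in\mathcal T$ and $p\in[2,\infty]$,*
$$|\rho_u(\varphi)|\le C\Big(\sqrt{\mathcal L_r(u)}+\|u-u_\ast\|_{L^2(\Gamma)}+r^{-d/p}\,\frac{\bar H}{Nr^\kappa}\Big)\|\varphi\|_{(p)}. \tag{5}$$

*Proof idea.* We divide $\Omega$ into cells of side comparable to $r$. The loss controls a weak norm of the residual on all but $O(\bar H/(Nr^d))$ cells. We remove those cells with an anisotropic cutoff and move all derivatives off the network. The best shape for the cutoff solves a linear program dual to (3). The full proof is in Appendix A.1.

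The proof also applies to vector-valued $u$, one equation at a time. For networks, the entropy is finite without any bound on the weights.

**Lemma 3.4 (Entropy of networks).** *Every subclass of $\mathcal U(W,D)$ has $H\le CV\log(N/r)$. Here $V=WD^2+WD\log W$ for $\mathrm{ReLU}^\ell$, and $V=W^4$ for $\tanh$.*

### 3.2 Critical Region Size

We now take $\mathcal F(u)=P(\partial)u-f$ on $\mathbb T^d$, and put
$$\omega(\xi)=\sum_{\alpha\in\mathcal A}\prod_j(1+|\xi_j|)^{\alpha_j}.$$

**Definition 3.5.** The polynomial $P$ is *admissible* if:

1. every variable occurs in $P$;
2. $|P(2\pi i\xi)|\ge c\,\omega(\xi)$ for all sufficiently large $\xi\in\mathbb R^d$;
3. $P(2\pi in)\ne0$ for all $n\in\mathbb Z^d$.

The second condition is multi-quasi-ellipticity [8]. It holds for elliptic and parabolic operators of every order. The third says that the periodic problem has a unique solution. Examples are $1-\Delta$, $1+\Delta^2$ and $1+\partial_t-\Delta_y$.

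**Theorem 3.6 (Sharp error of region optimization).** *Let $P$ be admissible, and fix $0<\varepsilon<1$ and $A\ge1$. Let $N$ be sufficiently large, and let $\mathcal U=\mathcal U(W,\log^2N)$ with activation $\mathrm{ReLU}^\ell$.*

*(1) For independent uniform points, with probability at least $1-1/N$, every $u\in\mathcal U$ satisfies*
$$\|u-u_\ast\|_{L^1}\le C\Big(\sqrt{\mathcal L_r(u)}+N^{\varepsilon}\frac{W}{Nr^\kappa}\Big).$$

*(2) Suppose that $W\ge N^\varepsilon$ and $Nr^d\le c_0:=3^{-d}/2$, where $r=0$ is allowed. For every set of $N$ points there is $e\in\mathcal U$ with*
$$|P(\partial)e|\le N^{-A}\ \text{ on }\bigcup_i\Omega_i,\qquad \Big|\int_\Omega e\,\Big|\ge c\min\Big\{1,\;N^{-\varepsilon}\frac{W}{Nr^\kappa}\Big\}.$$

*For $\tanh$, part (2) holds unchanged, and part (1) holds with $W^4$ in place of $W$.*

*Proof idea.* Part (1) follows from Theorem 3.3 by duality. For part (2), we place small sources on a lattice whose shape is given by the maximizer in (3). The lattice is just sparse enough to be shifted away from every region. It may contain polynomially many sources, but a geometric-series identity computes its potential with $N^{\varepsilon/2}$ weights. We then superpose randomly shifted copies. The full proof is in Appendix B.

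To state the transition, take $f=0$, so that $u_\ast=0$, and define the *hidden error*
$$\mathcal E=\sup\{\|u\|_{L^1}:u\in\mathcal U,\ \mathcal L_r(u)\le N^{-2}\}.$$
Taking $\varepsilon$ small in Theorem 3.6 gives the following.

**Corollary 3.7 (Phase transition).** *Let $W=\lceil N^a\rceil$ and $r=N^{-b}$, with $a>0$ and $b>1/d$, and use $\mathrm{ReLU}^\ell$.*

*(1) If $a+\kappa b<1$, then $\mathcal E=N^{a+\kappa b-1+o(1)}$ for random points, with probability tending to one.*

*(2) If $a+\kappa b>1$, then $\mathcal E\ge c$ for all large $N$ and every placement of the points.*

In case (1), the total volume of the regions is at most $N^{1-bd}$, which tends to zero. This case occurs for suitable $a,b$ whenever $\kappa<d$. For tanh, case (2) is unchanged, and $\mathcal E\to0$ if $4a+\kappa b<1$. As $a\to0$, both activations therefore have the critical size $N^{-1/\kappa}$ when $\kappa<d$.

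**Minimizers need no penalty.** For fixed $v\in\mathcal U$, we have $\mathbb E\mathcal L_r(v)=\|\mathcal F(v)\|_{L^2}^2$. Apply Markov's inequality and Theorem 3.6(1). With probability at least $1-\delta-1/N$, every $u\in\mathcal U$ with $\mathcal L_r(u)\le\mathcal L_r(v)$ satisfies
$$\|u-u_\ast\|_{L^1}\le C\big(\delta^{-1/2}\|\mathcal F(v)\|_{L^2}+N^\varepsilon W/(Nr^\kappa)\big).$$

**The output bound is necessary.** Take $A=4$ in Theorem 3.6(2). The network $N^2e$ has loss at most $N^{-4}$ for $f=0$, and error at least $cN$.

## 4 Benchmarks

We turn to initial value problems, including the convection, reaction and wave equations used in [22]. Write $x=(t,y)$ and $\mathcal I(u)=\|(u-u_\ast)(0,\cdot)\|_{L^2}$. The proofs are in Appendix C.

**Proposition 4.1 (Initial value problems).** *For independent uniform points, each statement below holds with probability at least $1-\delta$, simultaneously for all $u\in\mathcal U$.*

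*(1) For $\partial_tu+b\cdot\nabla_yu=\Phi(u)$, periodic in $y$, with constant $b$ and $\Phi\in C^2$,*
$$\|u-u_\ast\|_{L^1}\le C\big(\sqrt{\mathcal L_r(u)}+\mathcal I(u)+\bar H/(Nr)\big).$$

*(2) For $\partial_tu+u\partial_yu=\nu\partial_y^2u$, periodic in $y$, with $\nu>0$ and any fixed $\varepsilon\in(0,1)$,*
$$\|u-u_\ast\|_{L^1}\le C\big(\sqrt{\mathcal L_r(u)}+\mathcal I(u)+\bar H/(Nr^{3/2+\varepsilon})\big).$$

*(3) Consider $\partial_t^2u=v^2\Delta_yu$ with $v>0$, Dirichlet conditions in $y_1$, and periodic conditions in any other spatial coordinates. Suppose that the models match the initial and boundary data exactly. For every smooth $\psi$ compactly supported in the interior,*
$$\Big|\int(u-u_\ast)\psi\Big|\le C_\psi\big(\sqrt{\mathcal L_r(u)}+\bar H/(Nr^2)\big).$$

**Proposition 4.2 (Spurious solutions of fixed size).** *Consider convection ($\Phi=0$, $\kappa=1$) or the wave equation ($\kappa=2$), with independent uniform points and $Nr^\kappa\le\frac1{18}\log N$. With probability tending to one, there is a $\mathrm{ReLU}^\ell$ network $e$ with $O(1)$ weights, $0\le e\le1$ and $\|e\|_{L^1}\ge c$. It satisfies the homogeneous initial and boundary conditions and solves the equation exactly on every region.*

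**Threshold for a fixed architecture.** With $\delta=1/N$ and $r\ge1/N$, a fixed architecture has $\bar H=O(\log N)$. So $Nr^\kappa/\log N\to\infty$ excludes spurious solutions, in $L^1$ for convection and in the sense of distributions for waves. A small constant value of this ratio does not.

**Random points versus grids.** If the points form a Cartesian grid with spacing larger than $r$, a slab between two time levels misses every region. The convection example then persists until $r$ reaches the spacing $N^{-1/d}$. Random points lower the critical size to order $(\log N)/N$ in every dimension.

## 5 Conclusion

Region optimization removes spurious solutions at a critical size set by the Newton polytope of the PDE. For admissible equations, the error that a bounded network can hide is $\min\{1,W/(Nr^\kappa)\}$ up to $N^{o(1)}$, and random points attain the optimal rate. When small regions are preferred for their low gradient noise, $(W/N)^{1/\kappa}$ is the scale below which the objective stops identifying the solution.

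## A Generalization Analysis in Section 3.1

### A.1 Proof for the Weak Residual Bound (Theorem 3.3)

We use the Leibniz formula
$$P(-\partial)(\chi\varphi)=\sum_\beta\frac1{\beta!}\,\big((-\partial)^\beta\chi\big)\;P^{(\beta)}(-\partial)\varphi. \tag{6}$$

**Step 1: local residuals.** Let $h=1/\lceil3/r\rceil$, so that $r/4\le h\le r/3$. For each vertex $v\in h\mathbb Z^d/\mathbb Z^d$, put $Q_v=v+[-h,h]^d$. Choose a smooth partition of unity $\{\psi_v\}$ on $\mathbb T^d$ with $\operatorname{supp}\psi_v\subset Q_v$ and $|\partial^\beta\psi_v|\le Ch^{-|\beta|}$ for $|\beta|\le m$.

Let $v_i$ be the vertex with $x_i\in v_i+[-2h,-h)^d$. The $v_i$ are independent and uniform on the $h^{-d}$ vertices. Since $3h\le r$, we have $Q_{v_i}\subset\Omega_i$.

Write $J_u(\phi)=\int_\Omega\mathcal F(u)\phi$. The $a_k$ are Lipschitz in $u\in[-1,1]$, so (4) gives
$$|\rho_u(\phi)-\rho_{u'}(\phi)|+|J_u(\phi)-J_{u'}(\phi)|\le C\operatorname{dist}(u,u')\|\phi\|_{(2)}. \tag{7}$$
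Define
$$Z_v(u)=\sup\big\{|J_u(\phi)|:\ \phi\in\mathcal T,\ \phi=0\text{ outside }Q_v,\ \|\phi\|_{L^2}+r^m\|\phi\|_{(2)}\le1\big\}.$$
By Cauchy–Schwarz and (7),
$$Z_v(u)\le\|\mathcal F(u)\|_{L^2(Q_v)},\qquad |Z_v(u)-Z_v(u')|\le Cr^{-m}\operatorname{dist}(u,u'). \tag{8}$$
The second inequality has no analogue for pointwise residuals. It is the reason that a net of function values suffices.

**Step 2: few cells escape the loss.** For each $\bar u\in\mathcal U_0$, rank the vertices in decreasing order of $Z_v(\bar u)$, breaking ties by a fixed rule. The number of indices $i$ for which $v_i$ is among the first $n$ vertices is binomial with mean $Nnh^d$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-Nnh^d/8)$. Put
$$n_0=\frac{8\big(H+d\log(1/h)+\log(1/\delta)\big)}{Nh^d}\le\frac{C\bar H}{Nr^d}.$$
There are at most $e^Hh^{-d}$ pairs $(\bar u,n)$. So, with probability at least $1-\delta$, the count is at least $Nnh^d/2$ for all $\bar u\in\mathcal U_0$ and all integers $n_0\le n\le h^{-d}$. We work on this event.

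Fix $u\in\mathcal U$, and choose $\bar u\in\mathcal U_0$ with $\operatorname{dist}(u,\bar u)\le r^{m+d}/N$. Call a vertex *bad* if its rank for $\bar u$ is less than $n_0$, and *good* otherwise.

For $\tau>0$, the vertices with $Z_v(\bar u)^2>\tau$ form an initial segment of the ranking. If this segment contains a good vertex, its length is at least $n_0$. Hence
$$\#\{v\text{ good}:Z_v(\bar u)^2>\tau\}\le\frac2{Nh^d}\,\#\{i:Z_{v_i}(\bar u)^2>\tau\}.$$
By (8), $Z_{v_i}(\bar u)\le\|\mathcal F(u)\|_{L^2(\Omega_i)}+Cr^d/N$. Integrating in $\tau$ gives
$$\sum_{v\text{ good}}Z_v(\bar u)^2\le\frac2{Nh^d}\sum_iZ_{v_i}(\bar u)^2\le C\big(\mathcal L_r(u)+N^{-2}\big). \tag{9}$$

**Step 3: the cutoff.** We have $\min\{\alpha_j,1\}=\min_{0\le\gamma_j\le1}(\alpha_j\gamma_j+1-\gamma_j)$. The minimax theorem applied to (3) therefore gives $\gamma\in[0,1]^d$ with
$$\kappa=s+d-\sum_j\gamma_j,\qquad s:=\max_{\alpha\in\mathcal A}\alpha\cdot\gamma. \tag{10}$$
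Let $\Pi=\prod_j[-r^{\gamma_j},r^{\gamma_j}]$, which contains $[-r,r]^d$. Convolve the periodic indicator of $\bigcup_{v\text{ bad}}(v+2\Pi)$ with a standard mollifier rescaled to $\Pi$, and call the result $1-\chi$. Then:

- $0\le\chi\le1$, and $\chi=0$ on every bad cell $Q_v$;
- $1-\chi$ is supported in $E=\bigcup_{v\text{ bad}}(v+3\Pi)$;
- $|\partial^\beta\chi|\le Cr^{-\beta\cdot\gamma}$ for $|\beta|\le m$.

Moreover $|E|\le6^dn_0r^{\sum_j\gamma_j}$, and either $E$ is empty or $|E|\ge r^d$.

**Step 4: the bad part.** The functions $a_k(x,\bar u)-a_k(x,u_\ast)$ are bounded by $C$. In (6), only indices $\beta\in\mathcal A$ contribute. By Hölder's inequality and (10),
$$|\rho_{\bar u}((1-\chi)\varphi)|\le Cr^{-s}|E|^{1-1/p}\|\varphi\|_{(p)}\le Cr^{-d/p}\frac{\bar H}{Nr^\kappa}\|\varphi\|_{(p)}. \tag{11}$$

**Step 5: the good part.** Put $\phi_v=\psi_v\chi\varphi$, which is zero when $v$ is bad. Derivatives of $\psi_v\chi$ of order at most $m$ are bounded by $Cr^{-m}$, and the cells have bounded overlap. Applying (6) to each $P_k^{(\alpha)}$, and using $B\phi_v=\psi_v\chi B\varphi$, we obtain
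$$\sum_v\big(\|\phi_v\|_{L^2}+r^m\|\phi_v\|_{(2)}\big)^2\le C\|\varphi\|_{(2)}^2 .$$
Cauchy–Schwarz and (9) give $|J_{\bar u}(\chi\varphi)|\le C(\sqrt{\mathcal L_r(u)}+N^{-1})\|\varphi\|_{(2)}$. By (4),
$$|\rho_{\bar u}(\chi\varphi)|\le C\big(\sqrt{\mathcal L_r(u)}+\|u-u_\ast\|_{L^2(\Gamma)}+N^{-1}\big)\|\varphi\|_{(2)}. \tag{12}$$

Add (11) and (12), and use (7) to pass from $\bar u$ to $u$. Since $\|\varphi\|_{(2)}\le\|\varphi\|_{(p)}$ and $\bar H\ge\log2$, the terms $N^{-1}$ are absorbed, and (5) follows. ∎

### A.2 Proof for the Entropy of Networks (Lemma 3.4)

On a fixed graph with unrestricted real weights, the pseudo-dimension is $O(WD^2+WD\log W)$ for a fixed piecewise polynomial activation [2]. For tanh it is $O(W^4)$ [13]. Passing to a subclass or composing with the fixed input map does not increase it.

By [11], a $[0,1]$-valued class of pseudo-dimension $V'$ has $\tau$-packing number at most $e(V'+1)(2e/\tau)^{V'}$ in $L^1$ of any probability measure. Apply this to $(1+u)/2$ and the normalized sum of volume on $\Omega$ and area on $\Gamma$. Boundedness gives $\operatorname{dist}(u,u')^2\le C\|u-u'\|_{L^1}$ for this measure, so we take $\tau=c(r^{m+d}/N)^2$. A maximal packing is a net inside the class. Finally, there are at most $\exp(CW\log W)$ graphs. ∎

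## B Threshold Analysis in Section 3.2

By admissibility, there is a smooth function $\mu$ on $\mathbb R^d$ that equals $1/P(2\pi i\xi)$ for large $|\xi|$ and at every integer point. To obtain it, cut off $1/P(2\pi i\xi)$ on a large ball and add finitely many bumps at integer points.

Inspecting monomials gives $|\partial_\xi^\beta[P(2\pi i\xi)]|\le C\omega(\xi)\prod_j(1+|\xi_j|)^{-\beta_j}$, and the same holds for each $P^{(\alpha)}$. The quotient rule then yields, for every $\beta$,
$$|\partial^\beta\mu(\xi)|\le C_\beta\,\omega(\xi)^{-1}\prod_j(1+|\xi_j|)^{-\beta_j}. \tag{13}$$

### B.1 Proof for the Upper Bound (Theorem 3.6(1))

The error is at most $2$, so we may assume that $W\le Nr^\kappa$. Then $W\le N$ and $r\ge1/N$.

We use two classical facts [9]. By the Marcinkiewicz theorem, a smooth $M$ with $|\partial^\beta M(\xi)|\le C_\beta\prod_j|\xi_j|^{-\beta_j}$ for all $\beta$ is an $L^p(\mathbb R^d)$ multiplier for $1<p<\infty$. By de Leeuw's theorem, its restriction to $\mathbb Z^d$ is then an $L^p(\mathbb T^d)$ multiplier.

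Let $\psi$ be smooth with $|\psi|\le1$, and solve $P(-\partial)\varphi=\psi$ on $\mathbb T^d$. By (13), both facts apply to $M(\xi)=P^{(\alpha)}(-2\pi i\xi)\mu(-\xi)$. Hence $\|\varphi\|_{(p)}\le C_p$, while $\rho_u(\varphi)=\int(u-u_\ast)\psi$.

Apply Theorem 3.3 with $\mathcal T=C^\infty(\mathbb T^d)$, $\delta=1/N$ and $p=2d/\varepsilon$. Then $r^{-d/p}\le N^{\varepsilon/2}$. Lemma 3.4 gives $\bar H\le CW\log^5N$ for $\mathrm{ReLU}^\ell$, and $\bar H\le CW^4\log N$ for tanh. Taking the supremum over $\psi$ proves the claim. ∎

### B.2 Proof for the Lower Bound (Theorem 3.6(2))

If $Nr^\kappa<c_0$, increase $r$ until equality holds. The regions only grow, and $Nr^d\le c_0$ still holds because $\kappa\le d$. The minimum in the statement remains $1$ because $W\ge N^\varepsilon$. We may thus assume that
$$Nr^d\le c_0\le Nr^\kappa .$$
Put $\eta=\varepsilon/(4d)$ and $R=N^\eta/r$. Then $N^\eta\le R\le CN^2$.

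**Step 1: a lattice of sources.** Let $\alpha^\ast$ attain the maximum in (3), and put $\theta_j=\min\{\alpha_j^\ast,1\}$, so that $\sum_j\theta_j=\kappa$. The number $T=c_0/(Nr^d)$ lies in $[1,r^{-(d-\kappa)}]$.

If $\kappa<d$, let $q_j$ be the largest power of two not exceeding $T^{(1-\theta_j)/(d-\kappa)}$. If $\kappa=d$, then $T=1$, and we take $q_j=1$. With $q=\prod_jq_j$,
$$2^{-d}T\le q\le T,\qquad 1\le q_j\le R^{1-\theta_j}. \tag{14}$$
Let $\Lambda=\prod_jq_j^{-1}\mathbb Z$, which has $q$ points modulo $\mathbb Z^d$. Its dual lattice is $\Lambda^\ast=\prod_jq_j\mathbb Z$.

Fix a real even Schwartz function $g$ with $\hat g\in C_c^\infty((-1,1)^d)$ and $\hat g(0)=1$. By Poisson summation,
$$G(x):=\sum_{n\in\Lambda^\ast}\hat g(n/R)e^{2\pi in\cdot x}=\frac{R^d}{q}\sum_{\lambda\in\Lambda}g(R(x-\lambda)).$$
Thus $\|G\|_{L^1(\mathbb T^d)}\le\|g\|_{L^1(\mathbb R^d)}$.

Suppose that $x$ has sup-norm distance at least $r$ from $\Lambda$. Each of the $q$ cosets of $\mathbb Z^d$ then contributes at most $C_k(Rr)^{-k}=C_kN^{-\eta k}$ to the last sum, for every $k>d$. Taking $k$ large gives
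$$|G(x)|\le N^{-A-1}\qquad\text{if }\operatorname{dist}_\infty(x,\Lambda)\ge r. \tag{15}$$

**Step 2: size of the potential.** The real trigonometric polynomial
$$U(x)=\sum_{n\in\Lambda^\ast}\mu(n)\hat g(n/R)e^{2\pi in\cdot x}$$
satisfies $P(\partial)U=G$ and $\int U=1/P(0)$. We claim that
$$\|U\|_{L^\infty}\le\frac{S}{\log N},\qquad\|U\|_{L^1}\le C,\qquad\text{where }S=\lceil N^{2d\eta}\cdot Nr^\kappa\rceil. \tag{16}$$

For the first bound, the weighted AM–GM inequality gives
$$\omega(\xi)\ge\prod_j(1+|\xi_j|)^{\alpha^\ast_j}\ge\prod_j(1+|\xi_j|)^{\theta_j}.$$
For $1\le k\le R/q_j$, we also have $(q_jk)^{-\theta_j}\le R^{1-\theta_j}/(q_jk)$. By (13) and (14),
$$\|U\|_{L^\infty}\le C\prod_j\Big(1+\frac{R^{1-\theta_j}\log R}{q_j}\Big)\le C(\log N)^d\frac{R^{d-\kappa}}q\le C(\log N)^dN^{d\eta}\cdot Nr^\kappa .$$
This is at most $S/\log N$ for large $N$.

For the second bound, choose a smooth $\zeta_0$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\zeta_l(s)=\zeta_0(2^{-l}s)-\zeta_0(2^{1-l}s)$ for $l\ge1$. For a multi-index $l$, define
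$$\mu_l(\xi)=\mu(\xi)\prod_j\zeta_{l_j}(\xi_j),\qquad D_j=2^{l_j+2}.$$
The function $\xi\mapsto\mu_l(D_1\xi_1,\dots,D_d\xi_d)$ is supported in $[-\frac12,\frac12]^d$. Every variable occurs in $P$, so $\omega(\xi)\ge1+\max_j|\xi_j|$. By (13), the derivative of order $\beta$ of this rescaled function is at most $C_\beta2^{-\max_jl_j}$.

It follows that the inverse Fourier transform of $\mu_l$ has $L^1(\mathbb R^d)$ norm at most $C2^{-\max_jl_j}$. These bounds are summable in $l$. Hence $U$ is the convolution of $G$ with a fixed integrable kernel, which proves (16).

**Step 3: avoiding the regions.** Call $z\in\mathbb T^d$ *safe* if $z+\Lambda$ has sup-norm distance at least $r$ from every $\Omega_i$. By (14), the unsafe shifts have measure at most $Nq(3r)^d\le\frac12$.

Let $K=\min\{\lfloor WN^{-2d\eta}\rfloor,S\}\ge1$. Choose $z_1,\dots,z_K$ independently and uniformly from the safe set, and put
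$$e_0(x)=\frac1S\sum_{k=1}^KU(x-z_k).$$
By (15), $|P(\partial)e_0|\le N^{-A-1}$ on every region. Also,
$$\Big|\int e_0\Big|=\frac{K}{S|P(0)|}\ge c\min\Big\{1,N^{-\varepsilon}\frac W{Nr^\kappa}\Big\}\ge\frac cN. \tag{17}$$

We next show that the shifts can be chosen to keep $e_0$ bounded. Fix $x$, and let $Y_k=S^{-1}|U(x-z_k)|\log N$. By (16), $Y_k\in[0,1]$. The density of $z_k$ is at most $2$ and $K\le S$, so $\sum_k\mathbb EY_k\le2\|U\|_{L^1}\log N$. Using $\exp(Y)\le1+2Y$ on $[0,1]$, we obtain
$$\mathbb P(|e_0(x)|>\tau)\le N^{4\|U\|_{L^1}-\tau}.$$
The frequencies of $e_0$ lie in $[-R,R]^d$. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $O(R^d)=O(N^{2d})$ points. A union bound with a large constant $\tau$ gives shifts for which $\|e_0\|_{L^\infty}\le C_1$, with a constant $C_1\ge1$. Fix these shifts.

**Step 4: a small circuit for the potential.** Only $O(\log^dN)$ of the functions $\mu_l(\xi)\hat g(\xi/R)$ are nonzero, and for those $D_j\le8R$. After rescaling by the $D_j$, each is supported in $[-\frac12,\frac12]^d$. Its derivatives of each order are bounded uniformly in $l$ and $R$. Its Fourier series on $[-1,1]^d$ gives
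$$\mu_l(\xi)\hat g(\xi/R)=\sum_{a\in\mathbb Z^d}c_{l,a}\prod_je^{\pi ia_j\xi_j/D_j}\qquad(|\xi_j|\le D_j),$$
with $|c_{l,a}|\le C_k(1+|a|)^{-k}$ for every $k$. Summing over $\Lambda^\ast$ yields
$$U(x)=\sum_l\sum_ac_{l,a}\prod_{j=1}^d\ \sum_{\substack{n\in\mathbb Z\\-D_j\le q_jn<D_j}}w_j^{\,n},\qquad w_j=e^{\pi ia_jq_j/D_j}\,e^{2\pi iq_jx^{(j)}}, \tag{18}$$
where $x^{(j)}$ is the $j$-th coordinate of $x$.

If $q_j>D_j$, the innermost sum is $1$. Otherwise $D_j/q_j=2^J$ for an integer $0\le J\le C\log N$, and the sum is
$$\sum_{n=-2^J}^{2^J-1}w_j^{\,n}=\overline{w_j^{\,2^J}}\ \prod_{s=0}^{J}\big(1+w_j^{\,2^s}\big).$$
By repeated squaring, each product over $j$ in (18) can be computed from the network inputs with $O(\log N)$ real multiplications. Each factor in these multiplications is an affine function of $O(1)$ inputs or earlier results. A shift of $x$ only changes the constant phase in $w_j$.

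Let $\tilde U$ be the real part of (18) truncated to $|a|_\infty\le N^\eta$. Taking $k$ large,
$$\|U-\tilde U\|_{C^m}\le C_k(\log N)^dR^{d+m}N^{-\eta(k-d)}\le N^{-A-1}.$$
Define
$$e(x)=\frac1{2C_1S}\sum_{k=1}^K\tilde U(x-z_k).$$
For large $N$, we have $|e|\le\frac34$ everywhere and $|P(\partial)e|\le\frac12N^{-A}$ on the regions. Since $A\ge1$, the lower bound in (17) holds for $e$ with a smaller constant. The circuit for $e$ has depth $O(\log N)$ and uses $O(KN^{d\eta}\log^{d+1}N)=o(W)$ multiplications.

**Step 5: from circuits to networks.** A product is a linear combination of two squares.

For $\sigma=\mathrm{ReLU}^\ell$, we have $s^\ell=\sigma(s)+(-1)^\ell\sigma(-s)$. The polynomials $(s+j)^\ell$ for $0\le j\le\ell$ span all polynomials of degree at most $\ell$, including $s^2$. Each multiplication is therefore computed exactly by one layer with $O(1)$ weights. Hence $e\in\mathcal U(W,\log^2N)$ for large $N$.

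For $\sigma=\tanh$, we use the standard finite difference [19]
$$\frac{\sigma(1+\tau s)+\sigma(1-\tau s)-2\sigma(1)}{\tau^2\sigma''(1)}\longrightarrow s^2\qquad(\tau\to0),$$
with convergence in $C^m$ on compact sets. Thus $e$ is a $C^m$ limit of tanh networks with at most $W$ weights and depth at most $\log^2N$. The bounds in Step 4 have slack, so a sufficiently small $\tau$ gives the required network. ∎

## C Benchmark Analysis in Section 4

### C.1 Proof for Initial Value Problems (Proposition 4.1)

In each case we solve a backward problem so that $\rho_u(\varphi)=\int(u-u_\ast)\psi$. Theorem 3.3 is uniform in $u$ and $\varphi$, so $\varphi$ may depend on $u$. In cases (1) and (2), $\Gamma=\{t=0\}$, $B\varphi=\varphi(0,\cdot)$, and we finish by taking the supremum over smooth compactly supported $\psi$ with $|\psi|\le1$.

(1) Take $P_1(\partial)=\partial_t+b\cdot\nabla_y$, $a_1=u$, $P_2=1$ and $a_2=-\Phi(u)$. Let $\mathcal T$ consist of the spatially periodic $C^1$ functions that vanish at $t=1$. The function
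$$\lambda=\int_0^1\Phi'\big(u_\ast+s(u-u_\ast)\big)\,ds$$
is $C^1$ and is bounded independently of $u$. Solve $-(\partial_t+b\cdot\nabla_y)\varphi-\lambda\varphi=\psi$ along characteristics, with $\varphi(1,\cdot)=0$. Gronwall's inequality gives $|\varphi|+|(\partial_t+b\cdot\nabla_y)\varphi|\le C$, so $\|\varphi\|_{(\infty)}\le C$. Apply (5) with $p=\infty$.

(2) Write $\mathcal F(u)=(\partial_t-\nu\partial_y^2)u+\partial_y(u^2/2)$. Let $\mathcal T$ consist of the spatially periodic functions with $\varphi,\varphi_t,\varphi_y,\varphi_{yy}\in L^2$ and $\varphi(1,\cdot)=0$. Solve
$$-\varphi_t-\nu\varphi_{yy}-\tfrac12(u+u_\ast)\varphi_y=\psi .$$
The drift is bounded by $1$. The parabolic $L^p$ estimate [15, Ch. IV, §9] therefore bounds $\varphi,\varphi_t,\varphi_y,\varphi_{yy}$ in $L^p$ by $C(\nu,p)\|\psi\|_{L^p}$, for $2\le p<\infty$. Also $\|\varphi(0,\cdot)\|_{L^2}\le\|\varphi_t\|_{L^2}$. Apply (5) with $p=2/\varepsilon$.

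(3) Let $\mathcal T$ consist of the smooth functions, periodic in the periodic coordinates, with $\varphi=0$ at $y_1\in\{0,1\}$ and $\varphi=\varphi_t=0$ at $t=1$. Then (4) holds with $\Gamma$ empty. Odd reflection in $y_1$ and Fourier series give a solution $\varphi\in\mathcal T$ of $\varphi_{tt}-v^2\Delta_y\varphi=\psi$. Apply (5) with $p=\infty$. ∎

### C.2 Proof for Spurious Solutions of Fixed Size (Proposition 4.2)

Increase $r$ until $(3r)^\kappa=(\log N)/(2N)$. Project onto $t$ if $\kappa=1$, and onto $(t,y_1)$ if $\kappa=2$. Fix an open box $I\subset(0,1)^\kappa$. It contains at least $cr^{-\kappa}$ disjoint cubes of side $3r$.

Each cube is free of projected points with probability $(1-(3r)^\kappa)^N=N^{-1/2+o(1)}$. These events are pairwise negatively correlated, and the expected number of empty cubes tends to infinity. By Chebyshev's inequality, some cube is empty with probability tending to one. Its center has positive distance from every projected region.

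The function
$$\Theta(s)=\frac1{\ell!}\sum_{j=0}^\ell(-1)^j\binom\ell j\,\mathrm{ReLU}^\ell(\ell s-j)$$
is the distribution function of the mean of $\ell$ independent uniform variables on $[0,1]$. It is of class $C^{\ell-1}$, equals $0$ for $s\le0$, and equals $1$ for $s\ge1$.

**Convection.** Take $I=(\frac14,\frac12)$, and let $t_0$ be the center of an empty interval. Put $e=\Theta((t-t_0)/\tau)$. The residual is supported in $t_0\le t\le t_0+\tau$, which misses all regions for small $\tau$. Moreover $e(0,\cdot)=0$ and $\|e\|_{L^1}\ge\frac14$.

**Wave.** Choose $I$ with closure in $(0,1)^2$ so that, for $(t_0,y_0)\in I$, the wedge $|y_1-y_0|\le v(t-t_0)$ stays away from $y_1\in\{0,1\}$ up to time $1$. Let $(t_0,y_0)$ be the center of an empty square, and put
$$s_\pm=t-t_0\pm(y_1-y_0)/v,\qquad e=\Theta(s_+/\tau)\,\Theta(s_-/\tau).$$
On such functions the wave operator equals $4\partial_{s_+}\partial_{s_-}$. The residual is therefore supported in $\{0\le s_\pm\le\tau\}$, which misses all regions for small $\tau$. The function $e$ vanishes outside the wedge, and $\|e\|_{L^1}\to v(1-t_0)^2\ge c$ as $\tau\to0$. The product takes $O(1)$ weights by Step 5 of Appendix B.2. ∎

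## D Related Work

**Region losses.** The objective (2) is due to Wu et al. [22], as is the observation that integration over a region relaxes smoothness requirements. The time cutoff in our convection example is the mechanism of [7, 21]. To our knowledge, no earlier result gives a solution error bound, uniform over all weights, from regions of vanishing total volume, or identifies their critical size.

**Optimal recovery.** Bonito et al. [4] determine how well elliptic solutions can be recovered from point samples of the data. Our lower bound concerns a different obstruction. It holds even when $f=0$ is known, because the objective itself fails to separate the models.

**Removable singularities.** Cutting out a small set and estimating derivatives of the cutoff goes back to Bochner [3] and Harvey and Polking [10]. Král [14] treats anisotropic operators. The order-one effect of a fine lattice of tiny holes is the phenomenon studied by Cioranescu and Murat [5]. Step 2 of Appendix A.1 follows the $\varepsilon$-net principle [12].

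The new ingredients are the local quantity $Z_v$, which connects these ideas without derivative bounds, the identification of (3) as the sampling exponent, and the small networks that attain it.

## E Limitations

The results are asymptotic and concern the region objective. They do not show that an optimizer reaches a small loss, or that it finds a spurious solution when one exists. They also do not analyze the one-sample Monte Carlo estimate of (2).

The sharp dependence on all three parameters is proved for admissible operators on the torus, so the parabolic case is periodic in time. It leaves a factor $N^{o(1)}$, and for tanh it leaves a gap between $W$ and $W^4$. We have not proved matching lower bounds for dispersive equations such as KdV.

Finally, converting (5) into a solution error requires stability of the weak formulation. For example, (5) alone does not select the entropy solution of a conservation law.
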